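# Complete D-Separation Identification Results for Continuous Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva and Scheines (2005) gave sufficient conditions for identifying d-separations from covariances when indicators are linear and latents are arbitrarily related. We give a necessary and sufficient condition that can be checked in polynomial time. It is sound for every covariance matrix. When no correlation or first-order partial correlation vanishes, it finds every d-separation between two indicators, given latents, that tetrad constraints can identify. We also give a stronger test for the absence of a shared latent parent. This test is complete under a checkable condition, without which the problem is coNP-hard.

**Keywords:** Causal discovery, latent variable models, tetrad constraints, completeness

## 1 Introduction

In many studies the recorded variables are indicators of hidden quantities. Before drawing conclusions about those quantities, one would like to know whether the indicators affect each other, and whether two of them measure the same latent. Independence tests rarely help, since hidden common causes tend to make all indicators dependent.

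Tetrad constraints, equalities of the form $\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}$, remain informative even if the latents are non-linearly related. The known rules for this setting are only sufficient, however. When they do not apply, one cannot tell whether the feature is unidentifiable or a rule is missing.

This paper closes that gap for d-separations between indicators. We characterize the sets that can be the descendants of an observed variable. The resulting test either certifies a d-separation or builds a model that violates it while reproducing the covariance matrix and entailing the same tetrad constraints.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 lists our improvements, which are stated in Section 5 and applied in Section 6. Section 7 gives examples. Proofs are in the Appendix.

## 2 Related work

The closest work is that of Silva and Scheines (2005), which builds on Silva et al. (2003). We adopt their model class and their notion of soundness. Silva et al. (2006) and Silva (2010) give further sufficient conditions for fully linear models.

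The tetrad representation theorem (Spirtes et al., 2000) and trek separation (Sullivant et al., 2010) describe the rank constraints entailed by a *given* linear graph. Spirtes (2013) extends trek separation to partly non-linear models, and leaves open the description of the features shared by all models with the same constraints. We answer a question of this kind. Our Lemma 4 adapts the tetrad representation theorem to a fixed, possibly non-generic, latent covariance matrix.

Later algorithms recover more of the graph by assuming structure, such as enough pure indicators (Kummerfeld and Ramsey, 2016; Huang et al., 2022; Dong et al., 2024; Li et al., 2026). Dai et al. (2026) characterize equivalence without structural assumptions, but require linearity and non-Gaussianity. We know of no earlier completeness result for the class studied here.

## 3 Approach

Let $G$ be a finite directed graph with observed nodes $\mathbf O$ and any number of latents. The assumptions are those of Silva and Scheines (2005):

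A1. latents have only latent parents;

A2. each observed $V$ is a linear combination of its parents plus an error $\epsilon_V$ of variance $\omega_V\in(0,\infty)$, the errors being independent of each other and of the latents;

A3. latent variances are finite and positive, and no two latents are perfectly correlated;

A4. no observed node lies on a directed cycle.

Let $\Sigma=(\sigma_{AB})$ be the observed covariance matrix, which is positive definite, and let $\Phi$ be the latent covariance matrix. Let $\theta$ collect the coefficients and error variances in A2. With $\Phi$ fixed, each entry of $\Sigma$ is a polynomial in $\theta$.

A *small minor* is a minor of order one or two. Vanishing small minors express zero correlations, zero first-order partial correlations, and tetrad constraints. A model satisfying A1–A4 is an **explanation** of $\Sigma$ if its observed covariance matrix is $\Sigma$ and every small minor that vanishes in $\Sigma$ vanishes for all $\theta$.

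A nonzero polynomial vanishes only on a Lebesgue null set. This has two consequences:

C1. For any graph and latent distribution, and almost every $\theta$, the true model explains its own covariance matrix. It is therefore sound to infer any feature shared by all explanations.

C2. An explanation has the same vanishing small minors as $\Sigma$ for almost every $\theta$. If it lacks a feature, no sound rule can infer that feature from which small minors of $\Sigma$ vanish.

- GOAL: *to decide which d-separations hold in every explanation of $\Sigma$.*

Call $\Sigma$ **dense** if no correlation $\rho_{AB}$ and no partial correlation $\rho_{AB.C}$ is zero. This testable condition describes the situation for which tetrad methods were designed.

## 4 Application: learning latent model structure

Theorem 2 of Silva and Scheines (2005), which we call the *partition theorem*, concerns indicators grouped into clusters that satisfy certain tetrad conditions. It concludes that any two of the indicators are d-separated given latents, and that indicators in different clusters share no parent. We improve it in four ways:

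1. we replace the sufficient conditions for d-separation by a polynomial-time test that is always sound, and is complete for dense $\Sigma$;
2. we give one rule for shared latent parents that contains both earlier tetrad rules;
3. for dense $\Sigma$, we determine exactly which partitions of $\mathbf O$ satisfy the two conclusions above in every explanation;
4. we show that no set of rules using boundedly many tetrad constraints each is complete.

## 5 Main results

Every node counts as its own ancestor and descendant. For $S\subseteq\mathbf O$, let $\mathrm{An}(S)$ be the set of observed ancestors of $S$. Let $\mathrm{Lat}(S)$ be the set of latent parents of members of $\mathrm{An}(S)$. These are the *immediate latent ancestors* of $S$.

**Lemma 1** *If $X,Y\in\mathbf O$ have no common observed ancestor, then $\mathrm{Lat}(X)$ d-separates them. Otherwise no set of latents does. Moreover, $\mathrm{Lat}(X)$ d-separates $X$ from all other latents.*

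We therefore need to know which sets can be the descendants of an observed variable.

For distinct $A,B\in\mathbf O$, the *profile* of a variable $V$ is $(\sigma_{AV},\sigma_{BV})$. Take the observed variables whose profile has no zero entry, possibly including $A$ and $B$, and group those with proportional profiles. The groups are the **blocks** of $\{A,B\}$, and $[C]_{AB}$ denotes the block containing $C$.

Write $AB|CD$ if $C$ and $D$ are distinct members of one block of $\{A,B\}$. Equivalently, the submatrix with rows $A,B$ and columns $C,D$ is singular and has no zero entry. The relation is symmetric in the two pairs. If $\Sigma$ is dense, it can hold only for four distinct variables.

Fix $Z\in\mathbf O$. A block of $\{A,B\}$ is *visible* if $Z$ is correlated with $A$ or $B$. It is *$Z$-free* if it is visible and does not contain $Z$. A set $U\subseteq\mathbf O$ containing $Z$ is **$Z$-admissible** if:

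D1. each member of $U$ is correlated with every observed variable that is correlated with $Z$;

D2. every $Z$-free block that meets $U$ is contained in $U$;

D3. there is a tree with node set $U$ in which $Q\cap U$ is connected or empty for every visible block $Q$;

D4. if $C,D\in U$ share a $Z$-free block of $\{A,B\}$ and also one of $\{A',B'\}$, then $\sigma_{AD}/\sigma_{AC}=\sigma_{A'D}/\sigma_{A'C}$;

D5. if $AB|CD$ and $A,B,C,D\in U$, then $[C]_{AB}$ and $[A]_{CD}$ are not both $Z$-free.

The idea is that a $Z$-free block of $\{A,B\}$ can lie below $Z$ only if $A$ and $B$ are instrumental variables for the edges inside it. The conditions say that these edges fit together into one tree.

**Theorem 1** *In every explanation of $\Sigma$, the descendants of $Z$ form a $Z$-admissible set. If $\Sigma$ is dense, every $Z$-admissible set is the set of descendants of $Z$ in some explanation of $\Sigma$.*

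Let $\mathrm{cl}_Z(S)$ be the smallest set that contains $S\cup\{Z\}$ and satisfies D2. It is found by repeatedly adding $Z$-free blocks that meet the current set.

**Lemma 2** *Some $Z$-admissible set contains $S$ if and only if $\mathrm{cl}_Z(S)$ is $Z$-admissible. This can be decided in polynomial time.*

Say that $X,Y$ *pass the separation test* if there is no $Z\in\mathbf O$ for which $\mathrm{cl}_Z(\{X,Y\})$ is $Z$-admissible. Our main result follows.

**Theorem 2** *The separation test runs in polynomial time.*

1. *If $X,Y$ pass, then $\mathrm{Lat}(X)$ d-separates them in every explanation of $\Sigma$.*
2. *If $X,Y$ fail and $\Sigma$ is dense, there is an explanation of $\Sigma$ in which no set of latents d-separates them.*

We turn to shared latent parents. Write $W\nrightarrow A$ if no $W$-admissible set contains $A$. By Theorem 1, $W$ is then not an ancestor of $A$ in any explanation. For distinct $X,Y$, let $\mathcal V$ be the space of vectors $c\in\mathbb R^{\mathbf O}$ such that

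$$\sigma_{WD}\,c_C=\sigma_{WC}\,c_D\quad\text{whenever } W\in\{X,Y\},\ WA|CD\ \text{ and } W\nrightarrow A. \tag{1}$$

**CS\*.** Suppose $XB|YD$ for some $B,D$ with $X\nrightarrow B$ and $Y\nrightarrow D$. If the quadratic form

$$q(c)=c_Xc_Y/\sigma_{XY}-c^{\top}\Sigma^{-1}c$$

is nowhere positive on $\mathcal V$, conclude that $X$ and $Y$ share no latent parent.

This rule can be checked in polynomial time by Lemma 2 and linear algebra.

**Theorem 3** *CS\* is sound for every $\Sigma$, and remains so if $\nrightarrow$ is enlarged by prior knowledge of non-ancestry. Suppose $\Sigma$ is dense and $W\nrightarrow A$ whenever $W\in\{X,Y\}$ and $WA|CD$. If CS\* does not apply, then $X$ and $Y$ share a latent parent in some explanation of $\Sigma$.*

Unless P = NP, no efficient rule is complete for all dense matrices.

**Theorem 4** *Given a dense integer matrix $\Sigma$ and variables $X,Y$, it is NP-hard to decide whether $X$ and $Y$ share a latent parent in some explanation of $\Sigma$.*

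## 6 Learning a semiparametric model

### 6.1 Structure learning

The two tests give an exact form of the partition theorem.

**Corollary 1** *Let $\Sigma$ be dense and let $\mathbf C$ be a partition of $\mathbf O$. The following are equivalent:*

1. *In every explanation, the latent parents of each $X\in\mathbf O$ d-separate it from each other observed variable. If $Y$ is in a different cluster, $X$ and $Y$ share no parent, and the latent parents of $X$ d-separate it from those of $Y$.*
2. *All pairs pass the separation test, and CS\* applies to all pairs from different clusters.*

To compare with the earlier rules, we restate them. Call four variables a *quartet* if all three of their tetrad constraints hold, and no two of them have zero correlation or zero partial correlation given one observed variable.

- $Factor_1(X,Y)$ holds if $X$ and $Y$ belong to a quartet.
- $Factor_2(X,Y)$ holds if $XX'|YY'$ for four distinct variables with $Factor_1(X,X')$ and $Factor_1(Y,Y')$.
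- CS1 requires quartets $\{X,Y,X_2,X_3\}$ and $\{X,Y,Y_2,Y_3\}$.
- CS2 requires $Factor_1(X,X_2)$, $Factor_1(Y,Y_2)$, $XX_2|YY_2$, $XX_3|X_2Y_2$ and $YY_3|X_2Y_2$. It also requires that $X$ is not an ancestor of $X_3$, nor $Y$ of $Y_3$.

Both CS1 and CS2 further require $\sigma_{XX_2}\sigma_{YY_2}\ne\sigma_{XY_2}\sigma_{YX_2}$. The next result does not assume density.

**Proposition 1** *Let $\Sigma$ have an explanation. If $\sigma_{XY}=0$, or $X,Y$ satisfy $Factor_1$, $Factor_2$, CS1 or CS2, then they pass the separation test. If CS1 or CS2 applies, so does CS\*, given the same knowledge of non-ancestry.*

The partition theorem also accepts $\rho_{XY.Z}=0$ as grounds for separating two clusters. We omit this case because it does not imply d-separation given latents, as $X\leftarrow Z\rightarrow Y$ shows.

The gain from the separation test cannot be matched by adding finitely many rules like the ones above.

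**Proposition 2** *For each $m\ge3$ there is a dense $\Sigma$ with exactly $2m$ tetrad constraints in which a pair $X,Y$ passes the separation test. For any one of these constraints, there is a dense matrix with exactly the other $2m-1$ in which the pair fails.*

### 6.2 Final remarks

Our completeness claims have two limits. They require density, although soundness does not. They also concern small minors, as in Silva and Scheines (2005), so larger minors or higher moments may identify more.

The partition theorem has a third conclusion, which restricts how members of one cluster can share latent ancestors. We leave it as it stands. For dense $\Sigma$, the *presence* of a shared parent is never identifiable: the construction in Theorem 1 with $U=\{Z\}$ gives every indicator a single private parent.

## 7 Examples

**Two indicators per latent.** Take $k\ge3$ latents with generic covariance, each the only parent of two indicators, called twins. The matrix $\Sigma$ is generically dense and has no quartet, so none of the earlier rules applies.

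The complement of each twin pair is a block of that pair. Let $Z'$ be the twin of $Z$, and suppose a $Z$-admissible set $U$ meets the block $Q=\mathbf O\setminus\{Z,Z'\}$. Then $Q\subseteq U$ by D2. In the tree of D3, all paths from $Z$ enter the connected set $Q$ at one node $A$. The complement of the twin pair of $A$ contains $Z$ and part of $Q$, but not $A$, contradicting D3. Thus $U\subseteq\{Z,Z'\}$, and every pair of non-twins passes the test.

**Negative correlations.** Take four variables with unit variances and all covariances $-1/5$. They form a quartet, and neither CS1 nor CS2 applies. Equations (1) force $c$ to be constant, so $q(c)=-5c_X^2-c^\top\Sigma^{-1}c\le0$. Hence no two of them share a latent parent.

## 8 Conclusion

For dense covariance matrices, a polynomial-time test finds all d-separations between indicators that tetrad constraints can identify under arbitrary latent relations. Shared latent parents can be decided efficiently once effects among indicators are excluded, and are hard to decide in general. Completeness for matrices that are not dense, and for larger minors, remains open.

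## A Appendix

The symbol $\equiv$ denotes an identity in $\theta$. In an explanation, a small minor is zero at the actual parameters exactly when it is identically zero. Blocks are therefore the same whether covariances are read as numbers or as polynomials.

For observed $I,J$, let $t_{IJ}$ be the sum, over directed paths from $I$ to $J$, of the product of the edge coefficients, with $t_{II}=1$. This polynomial is nonzero exactly when $I\in\mathrm{An}(J)$. Let $R_I=\sum_L\lambda_{LI}L+\epsilon_I$, summing over the latent parents of $I$. Then

$$V=\sum_{I\in\mathrm{An}(V)}t_{IV}R_I .$$

Two sets of observed nodes are *unlinked* if they are disjoint and every latent parent of one is uncorrelated with every latent parent of the other.

We compare coefficients of polynomial identities, following Silva and Scheines (2005). Like Sullivant et al. (2010), we also use Menger's theorem: if no single node meets all directed paths from one set to another, then two such paths are node-disjoint.

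**Proof of Lemma 1.** A common observed ancestor yields a path between $X$ and $Y$ with no colliders and no latents. No set of latents blocks it.

Conversely, consider a path from $X$ that is active given $\mathrm{Lat}(X)$. By A1 it has no observed collider. If it contains a latent, the segment from its first latent to $X$ is therefore directed towards $X$. That latent belongs to $\mathrm{Lat}(X)$ and is not a collider, so it blocks the path. If the path contains no latent, its endpoints have a common observed ancestor. □

The next three lemmas prepare the proof of Theorem 1.

**Lemma 3** *Let $F=\sum_{I\in S}f_IR_I$ and $F'=\sum_{J\in S'}f'_JR_J$, where all $f_I,f'_J$ are nonzero polynomials in the coefficients of edges between observed nodes. Then $\mathrm{Cov}(F,F')\equiv0$ if and only if $S$ and $S'$ are unlinked.*

**Proof.** Sufficiency is immediate. For necessity, the coefficient of $\omega_I$ in the covariance is $f_If'_I$ when $I\in S\cap S'$, so the sets are disjoint. For $I\in S$ and $J\in S'$, the coefficient of $\lambda_{LI}\lambda_{L'J}$ is then $\Phi_{LL'}f_If'_J$. Hence $\Phi_{LL'}=0$. □

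**Lemma 4** *If $AB|CD$, then every explanation satisfies at least one of the following:*

*(a) $\mathrm{An}(A,B)$ and $\mathrm{An}(C,D)$ are disjoint, and $\Phi$ has rank at most one on $\mathrm{Lat}(A,B)\times\mathrm{Lat}(C,D)$;*

*(b) for some observed $K$, the set $N$ of observed nodes with a directed path to $C$ or $D$ avoiding $K$ is unlinked from $\mathrm{An}(A,B)$;*

*(c) statement (b) holds with the two pairs exchanged.*

**Proof.** Let $M$ be the submatrix with rows $A,B$ and columns $C,D$.

*Case 1: the two sets of observed ancestors are disjoint.* For $L\in\mathrm{Lat}(C,D)$, let $g_L=(\sigma_{AL},\sigma_{BL})$. We treat these as vectors over the field of rational functions. They do not involve coefficients of edges into $\mathrm{An}(C,D)$. The columns of $M$ are the same combinations of the $g_L$ as $C$ and $D$ are of the latents.

Suppose the $g_L$ span at least two dimensions. Delete the edges between latents. For each line spanned by a nonzero $g_L$, add a source pointing to the latents whose vectors span that line. If two disjoint paths led from these sources to $\{C,D\}$, we could set their coefficients to one and all other coefficients into $\mathrm{An}(C,D)$ to zero. The columns of $M$ would then be independent, which is impossible.

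So one node $K$ meets all paths from the sources to $\{C,D\}$. Paths from different sources share no source or latent, so $K$ is observed. Every latent parent $L$ of $N$ then has $g_L\equiv0$. Comparing coefficients gives $\Phi_{L'L}=0$ for all $L'\in\mathrm{Lat}(A,B)$, which is (b).

Suppose instead that the $g_L$ span at most one dimension. Then the vectors $(\sigma_{AL})_L$ and $(\sigma_{BL})_L$ are dependent. They are the same combinations of the rows of the submatrix in (a) as $A$ and $B$ are of the latents. If those rows span at most one dimension, (a) holds. Otherwise the same path argument, applied to these rows and to $\{A,B\}$, gives (c).

*Case 2: some observed $Z$ is an ancestor of both pairs.* Write $M=xy^\top$ over the field of rational functions, where $x$ and $y$ have no zero entry. Let $u=(t_{ZA},t_{ZB})^\top$ and $w=(t_{ZC},t_{ZD})^\top$, both nonzero. Increasing $\omega_Z$ by $s$ adds $suw^\top$ to $M$, so

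$$0\equiv\det(xy^\top+suw^\top)=s\det[x\ u]\det[y\ w].$$

By symmetry assume $\det[y\ w]\equiv0$. Then $Z$ is an ancestor of both $C$ and $D$, and $t_{ZD}C-t_{ZC}D$ is uncorrelated with $A$ and $B$.

Let $K$ be the last node that lies on all directed paths from $Z$ to $\{C,D\}$. Dividing by $t_{ZK}$ shows that $F=t_{KD}C-t_{KC}D$ is also uncorrelated with $A$ and $B$. The coefficient of $R_J$ in $F$ is $m_J=t_{KD}t_{JC}-t_{KC}t_{JD}$.

Let $J\in N$. No single node meets all paths from $\{K,J\}$ to $\{C,D\}$: the node $K$ does not, and any other would contradict the choice of $K$. So two such paths are disjoint. Setting their coefficients to one and the rest to zero gives $m_J=\pm1$. Thus $m_J\not\equiv0$ for all $J\in N$, and Lemma 3 gives (b). □

We record three consequences. Put $\mathcal A=\mathrm{An}(A,B)\cup\mathrm{Lat}(A,B)$, and define $\mathcal C$ likewise from $C,D$.

- In case (a), the covariance matrix between $\mathcal A$ and $\mathcal C$ has rank one.
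- In case (b), latent parents of $N$ are uncorrelated with $\mathcal A$. Each $J\in N\cup\{K\}$ equals $t_{KJ}K$ plus a combination of the $R_I$ with $I\in N$. Therefore
$$\sigma_{WJ}\equiv t_{KJ}\,\sigma_{WK}\qquad(W\in\mathcal A,\ J\in N\cup\{K\}). \tag{2}$$
This applies to $J=C$ and $J=D$, so $K$ is an ancestor of both.
- **(P)** In cases (a) and (b), $(\sigma_{WC},\sigma_{WD})$ is a multiple of $(\sigma_{AC},\sigma_{AD})$ for every $W\in\mathcal A$. The symmetric statement holds in cases (a) and (c).

For the converse results we use one construction. Let $\tilde\Sigma$ be either $\Sigma$ or a positive definite extension of it by one latent $L$. Let $H$ be a DAG on these variables, with nonzero edge coefficients and no edge into $L$. Take random variables $V^*$ with covariance matrix $\tilde\Sigma$. Let $R_V^*$ be $V^*$ minus the combination of its parents prescribed by $H$.

**Lemma 5** *There is a model with observed covariance $\Sigma$ whose edges into observed nodes are those of $H$, together with one private latent parent $L_V$ for each $V\in\mathbf O$. It has two properties:*

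*(i) If $J\notin\mathrm{An}(A,B)$ and $R_J^*$ is uncorrelated with $W^*$ for all $H$-ancestors $W$ of $A,B$, then $L_J$ and $\epsilon_J$ are uncorrelated with $A$ and $B$ for all $\theta$.*

*(ii) If $\mathrm{An}(A,B)$ and $\mathrm{An}(C,D)$ are disjoint, and $\tilde\Sigma$ has rank one between the $H$-ancestors of $A,B$ and those of $C,D$, then $\sigma_{AC}\sigma_{BD}\equiv\sigma_{AD}\sigma_{BC}$.*

**Proof.** Give each edge $L_V\to V$ coefficient one, and each error variance $\delta>0$. Let $\Phi$ be the covariance matrix of the $R_V^*$ and, if present, $L^*$, with $\delta$ subtracted from the variance of each $R_V^*$. For small $\delta$ it is positive definite. Any latent distribution with this covariance, on a complete DAG, gives a model satisfying A1–A4 with observed covariance $\Sigma$.

Each $R_W^*$ is a combination of $W^*$ and its parents. So in (i), $L_J$ is uncorrelated with $\mathrm{Lat}(A,B)$. In (ii), the submatrix of $\Phi$ on $\mathrm{Lat}(A,B)\times\mathrm{Lat}(C,D)$ is unaffected by $\delta$ and has rank at most one. Both claims follow. □

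**Proof of Theorem 1.**

*Necessity.* Let $U$ be the set of descendants of $Z$ in an explanation. If $V\in U$ and $\sigma_{AV}=0$, Lemma 3 gives $\sigma_{AZ}=0$, because $\mathrm{An}(Z)\subseteq\mathrm{An}(V)$. This is D1.

Let $T$ be the dominator tree of $U$ rooted at $Z$ (see Lengauer and Tarjan, 1979). Its path from $Z$ to $V$ consists of the nodes that lie on every directed path from $Z$ to $V$ in $G$.

Let $Q$ be a visible block of $\{A,B\}$. By D1, no member of $U$ has profile $(0,0)$. Take $C\in Q\cap U$ and $D\in Q\setminus\{C\}$, and apply Lemma 4 to $AB|CD$. There are three possibilities.

1. Case (a) or (c) holds. By (P), $\mathrm{An}(C,D)\cap U\subseteq Q$.
2. Case (b) holds with $Z\in N\cup\{K\}$. By (2) and visibility, $K$ is an ancestor of $Z$. Acyclicity puts $\mathrm{An}(C,D)\cap U$ inside $N\cup\{K\}$. By (2), it is again contained in $Q$.
3. Case (b) holds with $Z\notin N\cup\{K\}$. Then every directed path from $Z$ to $\{C,D\}$ passes through $K$, so $K$ and $D$ belong to $U$. The nodes on the $T$-path between $C$ and $D$ are descendants of $K$ and ancestors of $C$ or $D$. They lie in $N\cup\{K\}$, and hence in $Q$. Moreover,
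$$\sigma_{AD}/\sigma_{AC}\equiv t_{KD}/t_{KC}\equiv t_{ZD}/t_{ZC}. \tag{3}$$

If $D\in U$, the $T$-path between $C$ and $D$ lies in $Q$ in all three cases. This proves D3.

The first two possibilities give $Z\in Q$. So for a $Z$-free block the third must hold. This gives D2, and (3) gives D4. If also $A\in U$, then $Z\in\mathcal A$, so (P) and D1 give $Z\in[A]_{CD}$. This proves D5.

*Sufficiency.* Let $\Sigma$ be dense and let $U$ be $Z$-admissible. Let $H$ be the tree of D3 directed away from $Z$, with all other nodes isolated. Give an edge $P\to J$ the coefficient $\tau_J=\sigma_{AJ}/\sigma_{AP}$ if $P$ and $J$ share a $Z$-free block of some $\{A,B\}$. This is well defined by D4. Give the other edges coefficient one.

Lemma 5 yields a model with covariance $\Sigma$ in which $U$ is the set of descendants of $Z$. It remains to show that each constraint $AB|CD$ holds for all $\theta$.

By D2, every block is *rooted* (it contains $Z$), *outer* (it misses $U$), or *inner* (it is $Z$-free and lies in $U$). Rooted and outer blocks contain the $H$-ancestors of their members, the former by D3. By density, a block of $\{A,B\}$ with at least two members contains neither $A$ nor $B$. Consider the blocks $[C]_{AB}$ and $[A]_{CD}$.

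*Case 1: one is inner, say $[C]_{AB}$.* Let $P\to J$ be an edge on the tree path between $C$ and $D$. By D3, both ends lie in $[C]_{AB}$. By D5, $[A]_{PJ}$ is not inner. It therefore contains $\mathrm{An}(A,B)$, and it does not contain $J$. Thus $\sigma_{WJ}=\tau_J\sigma_{WP}$ for every $W\in\mathrm{An}(A,B)$.

By Lemma 5(i), the profile of $J$ with respect to $A,B$ is a multiple of that of $P$ for all $\theta$. The profiles of $C$ and $D$ are thus multiples of the profile of the top node of the path, as required.

*Case 2: neither is inner and one is outer, say $[A]_{CD}$.* Then $\mathrm{An}(A,B)=\{A,B\}$ and $\mathrm{An}(C,D)\subseteq[C]_{AB}$. Lemma 5(ii) applies.

*Case 3: both are rooted.* Then $Z\notin\{A,B,C,D\}$, and we have $ZA|CD$ and $ZB|CD$. Neither $[C]_{ZA}$ nor $[C]_{ZB}$ is rooted, so these two constraints hold identically by Cases 1 and 2. Since $\sigma_{ZC}\not\equiv0$, so does $AB|CD$. □

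**Proof of Lemma 2.** Let $U\supseteq S$ be $Z$-admissible and put $U'=\mathrm{cl}_Z(S)\subseteq U$. Then $U'$ satisfies D2 and inherits D1, D4 and D5.

Root the tree for $U$ at $Z$. Let each node of $U'\setminus\{Z\}$ keep its parent if that parent is in $U'$, and attach it to $Z$ otherwise. A $Z$-free block meeting $U'$ lies in $U'$ and keeps its edges. For a visible block $Q$ containing $Z$, the set $Q\cap U$ was closed under taking parents, so $Q\cap U'$ is closed under taking the new parents. Hence $U'$ satisfies D3. The converse implication is trivial.

There are at most $|\mathbf O|^3$ blocks, so all conditions but D3 can be checked directly. For D3 we use the classical spanning tree test for join trees (Bernstein and Goodman, 1981). Weight each pair in $U'$ by the number of visible blocks containing it. A tree has at most $|Q\cap U'|-1$ edges inside a nonempty set $Q\cap U'$, with equality exactly when that set is connected. So D3 holds if and only if a maximum weight spanning tree attains the sum of these bounds. □

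**Proof of Theorem 2.** By Lemma 1, $X$ and $Y$ fail to be d-separated by latents exactly when both descend from some observed $Z$. Apply Theorem 1 and Lemma 2. □

**Lemma 6** *In an explanation, let $L$ be a latent with variance $v$, and put $c_V=\sigma_{LV}$.*

*(i) If $L$ is a parent of $W$ and $WA|CD$, then either $\sigma_{WD}c_C=\sigma_{WC}c_D$, or $W$ is an ancestor of $A$ and $\sigma_{AC}=t_{WA}\sigma_{WC}$.*

*(ii) Suppose $L$ is a parent of $X$ and $Y$, and $XB|YD$. If $X$ is not an ancestor of $B$, nor $Y$ of $D$, then $v\sigma_{XY}=c_Xc_Y$.*

**Proof.** (i) Apply Lemma 4 to $WA|CD$. In cases (a) and (b), (P) gives the first alternative. In case (c) with $K\ne W$, the latent $L$ is a parent of $W\in N$, so $c_C=c_D=0$. In case (c) with $K=W$, equation (2) with the pairs exchanged gives the second alternative.

(ii) In case (b), $K$ is an ancestor of $D$, so $K\ne Y$ and $Y\in N$. Then $L$ is uncorrelated with itself, contradicting A3. Case (c) is symmetric. So (a) holds, and the covariance matrix between $(L,X)$ and $(L,Y)$ is singular. □

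**Proof of Theorem 3.** Suppose CS\* applies and $L$ is a latent parent of $X$ and $Y$. By Lemma 6, $c\in\mathcal V$ and $q(c)=v-c^\top\Sigma^{-1}c$. This is the variance of $L$ minus its linear regression on $\mathbf O$. It is positive, because $v>0$ and every nonzero combination of observed variables involves an error term. This contradiction proves soundness. The argument uses $\nrightarrow$ only to exclude ancestry.

For completeness, suppose CS\* does not apply. If there is no constraint $XB|YD$, take $c=0$ and $v=1$. Otherwise take $c\in\mathcal V$ with $q(c)>0$, and put $v=c_Xc_Y/\sigma_{XY}$. Extend $\Sigma$ by a latent $L$ with covariances $c$ and variance $v$. The extension is positive definite, since $v>c^\top\Sigma^{-1}c$. Apply Lemma 5 with the edges $L\to X$ and $L\to Y$.

For a constraint $AB|CD$, the submatrix in Lemma 5(ii) gains a row $L$ if $\{A,B\}$ meets $\{X,Y\}$, and a column $L$ if $\{C,D\}$ does. By (1) and the hypothesis, either addition alone preserves rank one. If both occur, the constraint has the form $XB|YD$, and $v=c_Xc_Y/\sigma_{XY}$ is the corner entry that preserves rank one. So every constraint holds for all $\theta$. □

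To prescribe tetrad constraints, say that $A$ *ties* $\{C,D\}$ if $A,C,D$ are distinct and $\sigma_{AC}=\sigma_{AD}$.

**Lemma 7** *Let $\Sigma$ be symmetric of order $n$, with off-diagonal entries that are primes at most $p$ and diagonal entries $3np^2$. Then $\Sigma$ is positive definite and dense. Also, $AB|CD$ holds exactly when both members of one pair tie the other pair.*

**Proof.** The matrix is strictly diagonally dominant, and $\sigma_{AB}\sigma_{CC}>p^2\ge\sigma_{AC}\sigma_{BC}$ for distinct $A,B,C$. The last claim is unique factorization applied to $\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}$. □

**Proof of Theorem 4.** We reduce from 3-SAT. Take observed variables $X,Y,Y',E$, $P_0,\dots,P_3$ and $T_1,T_2,T_3$. Add $V_x$ for each Boolean variable $x$, and $F_j,F_j',S_{j1},S_{j2},S_{j3}$ for each clause $j$.

Set $\sigma_{XV}=2$ for all $V\ne X$. Impose the following ties, each with its own odd prime:

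- $P_i$ ties $\{Y,Y'\}$, with prime $p_i$.
- $T_1,T_2,T_3$ each tie a different side of the triangle $\{Y',P_0,E\}$.
- $S_{jk}$ ties a *literal pair*. This is $\{V_x,P_1\}$ if the $k$th literal of clause $j$ is $x$, and $\{V_x,P_0\}$ if it is $\neg x$.
- $S_{jk}$ also ties the $k$th *chain pair* in the list $\{P_2,F_j\},\{F_j,F_j'\},\{F_j',P_3\}$.

No entry is assigned twice. Give all remaining off-diagonal entries new distinct primes, and choose the diagonal as in Lemma 7. This takes polynomial time. The only ties are those listed and those made by $X$.

*Suppose $X$ and $Y$ share a latent parent $L$ in an explanation.* Each side of the triangle is a block of some $\{X,T_i\}$, and contains neither $X$ nor $Y$. An $X$- or $Y$-admissible set meeting the triangle would contain it by D2, violating D3. So $X\nrightarrow P_0$ and $Y\nrightarrow Y'$.

Lemma 6(ii), applied to $XP_0|YY'$, gives $c_X\ne0$. Lemma 6(i), applied to $YY'|XP_i$, gives $c_{P_i}=p_ic_X/2$. These four values are distinct.

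Call $\{C,D\}$ *balanced* if $c_C=c_D$. If a pair tied by $S=S_{jk}$ is unbalanced, Lemma 6(i) applied to $XS|CD$ shows that its prime equals $2t_{XS}$. So at most one of the two pairs of $S$ is unbalanced. Since $c_{P_2}\ne c_{P_3}$, every clause has an unbalanced chain pair, and hence a balanced literal pair. Setting $x$ true exactly when $c_{V_x}=c_{P_1}$ satisfies the formula.

*Conversely, take a satisfying assignment.* Put $c_X=2$, $c_{P_i}=p_i$ and $v=c_Y=c_{Y'}=c_E=p_0$. Let $c_{V_x}$ be $p_1$ if $x$ is true and $p_0$ otherwise. In each clause select a true literal. Choose $c_{F_j},c_{F_j'}\in\{p_2,p_3\}$ so that only the corresponding chain pair is unbalanced. Set all other entries of $c$ to zero. The matrix $\Sigma-cc^\top/v$ is strictly diagonally dominant with positive diagonal, so the extension of $\Sigma$ by $(c,v)$ is positive definite.

Each $S=S_{jk}$ has at most one unbalanced pair. Mark that pair for $S$, or either pair if both are balanced. Apply Lemma 5 with edges $L\to X$, $L\to Y$ and all $X\to S$. The coefficient of $X\to S$ is half the prime of its marked pair.

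It suffices to verify $XA|CD$ for each listed tie of $\{C,D\}$ by $A$, since these imply the other constraints. If the pair is marked for $A$, Lemma 5(i) makes $(\sigma_{AC},\sigma_{AD})$ a multiple of $(\sigma_{XC},\sigma_{XD})$ for all $\theta$. Otherwise, the submatrix in Lemma 5(ii) has rows $X,A,L$. Its columns are $C,D$, together with $L$ when the pair is $\{Y,Y'\}$. These columns are equal by construction. The model is therefore an explanation. □

**Proof of Corollary 1.** By Theorem 2, each statement implies that all pairs pass the separation test. In that case no explanation has an edge between observed nodes, and $W\nrightarrow A$ for all distinct $W,A$. Theorem 3 then says that CS\* applies exactly to the pairs that share a parent in no explanation. The required d-separations follow from Lemma 1. □

**Proof of Proposition 1.** Let $U$ be $Z$-admissible. By D1, any two members of $U$ are correlated, which settles the case $\sigma_{XY}=0$.

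Suppose $AB|CD$, with $A,C\in U$ and $B,D\notin U$. By D2, both $[C]_{AB}$ and $[A]_{CD}$ contain $Z$. If $Z\ne A$, then $ZA|CD$, and D2 also puts $Z$ in $[C]_{ZA}$. In either case,

$$\Sigma\text{ has rank one on }\{A,B,Z\}\times\{C,D,Z\}. \tag{4}$$

Consider a quartet $\{A,B,C,D\}$. It cannot have exactly two members in $U$, since (4) would give a zero partial correlation between the other two. Suppose $A,B,C\in U$, and let $K$ be the node common to the three tree paths joining them. By D3, $K$ belongs to $[B]_{AD}$, $[A]_{BD}$ and $[A]_{CD}$. The first two memberships give $K\ne A,B$, as otherwise a partial correlation would vanish. The last two give $KA|BC$. By D3 again, $K\in[B]_{KA}$. This means $\rho_{AB.K}=0$, a contradiction. So pairs satisfying $Factor_1$ pass the test.

Now let $XX'|YY'$ witness $Factor_2$, and suppose $X,Y\in U$. Then $X',Y'\notin U$. By (4), $\sigma_{WV}\sigma_{ZZ}=\sigma_{WZ}\sigma_{ZV}$ for all $W\in\{X,X'\}$ and $V\in\{Y,Y'\}$. In an explanation, $Z$ must be an ancestor of $W$ or $V$, since otherwise $\omega_Z$ appears on the left side only. So the descendants of $Z$ include both $X,X'$ or both $Y,Y'$. This contradicts Theorem 1 and the previous paragraph. Since CS1 implies $Factor_1(X,Y)$ and CS2 implies $Factor_2(X,Y)$, the first claim is proved.

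Both CS1 and CS2 supply the constraint $XX_2|YY_2$ needed by CS\*. Under either rule, equations (1) give

$$c_Y\,\sigma_{XV}=\sigma_{XY}\,c_V=c_X\,\sigma_{YV}\qquad\text{for }V=X_2,Y_2.$$

Since $\sigma_{XX_2}\sigma_{YY_2}\ne\sigma_{XY_2}\sigma_{YX_2}$, we get $c_X=c_Y=0$. Hence $q\le0$ on $\mathcal V$. □

**Proof of Proposition 2.** Arrange $2m$ variables in two disjoint cycles of length $m$, one through $X$ and one through $Y$. For each cycle edge, add two new variables that tie it. Use Lemma 7, with a separate prime for each tie and each remaining off-diagonal entry. There are exactly $2m$ tetrad constraints. The blocks with more than one member are the cycle edges and the pairs of new variables.

Any $Z$ lies outside one of the cycles. All edges of that cycle are $Z$-free, so $\mathrm{cl}_Z(\{X,Y\})$ contains the cycle and violates D3. Thus $X,Y$ pass.

Now repeat the construction on the same variables with one edge untied, say in the cycle through $Y$. Let $U$ consist of $X$ and the nodes of that cycle. The remaining edges form a path, and attaching $X$ to it gives a tree as in D3. Condition D1 holds by density, and D2 holds because the cycle edges at $X$ are not $X$-free. Condition D4 holds because no pair lies in two blocks. Condition D5 holds because every constraint involves new variables, which lie outside $U$. So $U$ is $X$-admissible, and $X,Y$ fail. □
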